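# Attackability Transfer from Finite-State Surrogates to Arbitrary Classifiers on Independent Discrete Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

General guarantees for evasion attacks on discrete data either assume a regular victim or spend about $\sqrt n$ edits on an input of length $n$. We give an attackability condition that leaves the form of the victim free and yields a budget independent of $n$.

Let the attributes be independent with known distributions, and let the attacker hold a deterministic recurrent surrogate with $w$ states that accepts a fraction $p$ of the inputs. Suppose an arbitrary classifier gives the target label to a fraction $\pi$ of the accepted inputs. We prove that a beam search then obtains the target label on a random input with probability at least $\pi-\epsilon$. It makes polynomially many queries and changes $O(w\log^2(e/p)/\epsilon^3)$ attributes. The exponents of $w$ and of $\log(e/p)$ are optimal.

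With the same budget, a possibly inefficient attack produces inputs whose law is within total variation $\epsilon$ of the law of the accepted inputs. This second result also covers ensembles, smoothed models and noisy RNNs. With a worse dependence on $p$ and $\epsilon$, it extends to hidden Markov data with bounded transition ratios. The main tool is a new concentration inequality for Lipschitz functions conditioned on the output of a small-memory computation.

## 1 INTRODUCTION

An evasion attack on discrete data replaces a few attributes of an input so that a classifier changes its decision. Wang et al. [1] asked when this combinatorial problem is tractable and what an attack can be proved to achieve. Their answer, like that of Lei et al. [2], uses the regularity of the victim to argue that the attack objective is submodular or weakly submodular. The resulting guarantee compares greedy search with the best attack, but does not say that the best attack succeeds. Concentration of measure gives an absolute guarantee, at the price of about $\sqrt n$ edits [3, 4].

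Attackers in practice often use a third resource, a small surrogate that roughly agrees with the victim [5]. Fooling the surrogate proves nothing by itself, because the modified inputs may all lie in the rare set where the two models disagree. This leaves two questions:

- **Does agreement with a small recurrent model, on natural data alone, make an arbitrary classifier attackable?**
- **Can the attack be efficient, with a budget that does not grow with the length of the input?**

For independent attributes the answer to both is yes. Our contributions are as follows.

- We bound how far conditioning on a $w$-state computation can move the mean of any Lipschitz function (Theorem 1). It follows that $O(w\log^2(e/p)/\epsilon^3)$ edits transport the data distribution to the surrogate's accepted class, up to error $\epsilon$ (Theorem 2).
- We show that this limit survives ensembling and randomized smoothing (Section 3.2). A weaker bound, still independent of $n$, holds for hidden Markov data with bounded transition ratios (Theorem 3).
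- Given a deterministic surrogate and the attribute distributions, we attack any victim within the same budget in polynomial time (Theorem 4). The victim is only queried. It may be discontinuous and may include detectors.
- We show that $w\log^{2-o(1)}(1/p)$ edits can be necessary, even for an unbounded attacker (Theorem 5).

The results are asymptotic, and the constants are not optimized. The parameter $w$ counts states, so it is exponential in the number of interacting hidden units. The bounds improve on $\sqrt n$ only for long inputs and small surrogates. The size of the victim is unrestricted.

## 2 RELATED WORK

Greedy and beam search are standard attacks on discrete inputs [6], and [1, 2] analyze greedy search through submodularity. For product distributions, Marton's inequality [7] moves a random input into any event of probability $p$ with $O(\sqrt{n\log(1/p)})$ expected edits. Mahloujifar et al. [3] applied such bounds to evasion. Etesami et al. [4] attained them, up to constants, in time polynomial in $n$ and $1/p$. The factor $\sqrt n$ cannot be removed without further assumptions.

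The closest work on memory concerns the coin problem, in which a read-once branching program must detect the bias of independent bits. Braverman, Garg and Woodruff [8] showed that approximating majority requires polynomially many states, and [9] extends this to several passes. Braverman, Garg and Zamir [10] located the transition from logarithmic to polynomial width at bias $n^{-1/3}$. The exponent $1/3$ in our bounds is theirs, and our lower bound uses their construction. For constant width, stronger bounds on the coin problem are known [11].

These results concern the sum of the input symbols. An attack on an arbitrary victim needs an inequality for all Lipschitz functions, with no dependence on $n$. To our knowledge, no such inequality was available.

We also borrow three ideas. Keeping one candidate per reference distribution is the pruning rule of point-based value iteration [12]. The potential in Appendix A is a discrete relative of Krylov's occupation estimates for controlled diffusions [13]. The simulation of Gaussian noise by finitely many states is Wilson's layered multishift coupling [14].

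## 3 ATTACKABILITY ANALYSIS

An input is a sequence $x=(x_1,\dots,x_n)$, where $x_t$ lies in an alphabet $\Sigma_t$ of size at most $m$. Juxtaposition denotes concatenation, and $d$ is the Hamming distance. A natural input $X$ has law $\mu$. **Its attributes are independent throughout, except in Theorem 3.** They need not be identically distributed. Symbols of probability zero are discarded.

The victim is an arbitrary function $F$ from inputs to $[0,1]$, such as the score or the indicator of the target label. An attack with budget $K$ maps $x$ to some $\hat x$ with $d(x,\hat x)\le K$. Its performance is $\mathbb E F(\hat X)$.

### 3.1 Memory Based Solvability Conditions

**Definition 1.** *A $w$-state machine starts at a fixed state $h_0$ and applies arbitrary updates $h_t=T_t(h_{t-1},x_t)$. The set $H_t$ of states reachable at time $t$ has size at most $w$. Its output is a function of $h_n$ with values in $[0,1]$. A score $g$ has memory $w$ if it is a mixture, finite or infinite, of outputs of $w$-state machines.*

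**Definition 2.** *For a score $g$ with mean $p=\mathbb E g(X)>0$, let $\mu_g(x)=g(x)\mu(x)/p$, and let $\mathbb E_g$ denote expectation under $\mu_g$. Put*
$$L=\ln(e/p),\qquad \varepsilon_K=53\,(wL^2/K)^{1/3}. \tag{1}$$

If $g$ is an indicator, $\mu_g$ is the law of the natural inputs that $g$ accepts. If $F$ is also an indicator, $\mathbb E_gF$ is the fraction $\pi$ in the abstract. Note that $\varepsilon_K\le\epsilon$ once $K\ge(53/\epsilon)^3wL^2$.

A function is *1-Lipschitz* if changing one attribute changes its value by at most 1. Our analysis rests on the next two theorems. Proofs are in the appendices.

**Theorem 1.** *Let the attributes be independent, let $g$ have memory $w$, and let $\phi$ be 1-Lipschitz. For every $\gamma>0$,*
$$\mathbb E_g\phi\le\frac1\gamma\ln\mathbb E e^{\gamma\phi}+400\,L\sqrt{w/\gamma}. \tag{2}$$
*In particular, if $\phi$ takes values in an interval of length $K$, then*
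$$|\mathbb E_g\phi-\mathbb E\phi|\le 53\,\big(wL^2\min\{K^2,n\}\big)^{1/3}. \tag{3}$$

**Remark 1.** Without a memory bound, Jensen's inequality gives (2) with last term $\ln(1/p)/\gamma$. Bounded memory replaces $1/\gamma$ by a multiple of its square root, and this is what removes $n$.

**Theorem 2.** *Let the attributes be independent and let $g$ have memory $w$. For every $K>0$ there is a coupling of $X\sim\mu$ and $Y\sim\mu_g$ with*
$$\Pr[d(X,Y)\ge K]\le\varepsilon_K. \tag{4}$$
*There is also a coupling with $\mathbb E\,d(X,Y)\le53\,(wL^2n)^{1/3}$.*

Consider the attack that outputs $Y$ when $d(X,Y)<K$ and leaves $X$ unchanged otherwise. Its output law is within total variation $\varepsilon_K$ of $\mu_g$. This has two consequences.

- **Attackability vs. agreement.** The attack does not depend on the victim. It achieves $\mathbb EF(\hat X)\ge\mathbb E_gF-\varepsilon_K$ for all $F$ at once.
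- **Attackability vs. detection.** No test of the submitted input distinguishes it from a natural accepted input with advantage above $\varepsilon_K$.

Some dependence between the attributes can be allowed.

**Theorem 3.** *Let $S_1,\dots,S_n$ be a finite Markov chain whose transition matrices satisfy $P_t(a,c)\ge\alpha P_t(a',c)$ for all $a,a',c$, where $0<\alpha\le1$. Given the chain, let the $X_t$ be independent, with the law of $X_t$ depending only on $S_t$. If $g$ has memory $w$ and $0<\epsilon<1$, some coupling of $\mu$ and $\mu_g$ changes*
$$O\big(wL^2/(\alpha^2p\,\epsilon^5)\big)$$
*attributes with probability at least $1-\epsilon$.*

### 3.2 Attackability of RNN

An RNN with $D$ hidden units of $b$ bits each has memory $2^{bD}$, whatever its weights and activations. Several usual defenses do not increase the memory.

**Proposition 1.** *The following scores have bounded memory.*

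1. *A convex combination of scores of memory $w$ has memory $w$.*
2. *Let a model of memory $w$ be smoothed by random symbol-wise replacement, masking or deletion, with the randomness drawn independently of the input. Its expected output has memory $w$.*
3. *Let $h_t=\Psi_t(h_{t-1},x_t)+\nu\zeta_t$, where $\Psi_t$ takes values in $[-1,1]^D$, $\nu>0$, and the $\zeta_t$ are independent standard Gaussian vectors. The expectation of any $[0,1]$-valued read-out of $h_n$ has memory $(2+2/\nu)^D$.*

For a network that averages non-interacting recurrent modules, $w$ is therefore the number of states of a single module.

**Corollary 1.** *Let the attributes be independent and let $F$ have memory $w$. Fix a threshold $\vartheta$ and a margin $\delta>0$. Let $B_-$ be the set of inputs such that $F\le\vartheta-\delta$ everywhere within distance $K$ of them. Define $B_+$ likewise with $F\ge\vartheta+\delta$. Then*
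$$\min\{\mu(B_-),\mu(B_+)\}\le\frac{170}{\delta}\Big(\frac wK\Big)^{1/3}.$$

Thus no amount of ensembling or smoothing keeps a constant margin beyond radius $O(w)$ on a constant fraction of the inputs of each sign.

### 3.3 Link to Sensitivity Analysis of Attributes

The experiments of [1] relate attacks to one-factor-at-a-time sensitivity. Theorem 1 gives a quantitative link of this kind. For a nonconstant feature $\psi$ with values in $[0,1]$, let $s(\psi)$ be the largest change that one edit can cause. Applying (3) to $\psi/s(\psi)$ gives the following.

**Corollary 2.** *For independent attributes and every $g$ of memory $w$,*
$$s(\psi)\ \ge\ \frac{|\mathbb E_g\psi-\mathbb E\psi|^3}{53^3\,wL^2}.$$

Any feature that a small-memory model detects is therefore sensitive to a single attribute somewhere. This holds however the feature is computed and however long the input is.

## 4 PROVABLE ATTACK QUALITY OF STATE-GUIDED BEAM SEARCH

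Theorem 2 is proved by duality and gives no algorithm. We now let the attack query the victim, and use a deterministic $w$-state machine as a guide.

For a state $h\in H_t$ and a suffix $z$ on positions $t+1,\dots,n$, define
$$F_t(h,z)=\mathbb E\,[F(X_{\le t}\,z)\mid h_t=h].$$
This is the victim's average score when $z$ follows a natural prefix that leads the guide to $h$.

To estimate it, draw $N$ independent such prefixes for each pair $(t,h)$, once and for all. They can be sampled by computing the state probabilities forward and drawing transitions backward. Let $\tilde F_t(h,z)$ be the empirical average. In particular, $\tilde F_0(h_0,\cdot)=F$.

Algorithm 1 scans the input from right to left and keeps one edited suffix for each state of the guide.

```
Input:  instance x, budget K, estimates F~_t
Output: modified instance
B_n <- { empty suffix }
for t = n-1 down to 0 do
    C_t <- { a z : a in Sigma_{t+1}, z in B_{t+1} }
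    for each h in H_t do
        z(t,h) <- argmax over z in C_t of  K * F~_t(h,z) - d(z, x_{>t})
                  (ties broken lexicographically)
    end
    B_t <- { x_{>t} } U { z(t,h) : h in H_t }
end
return z(0,h_0)
```

Algorithm 1: State-Guided Beam Search (SGBS)

**Theorem 4.** *Let the attributes be independent, let $g$ be the output of a deterministic $w$-state guide, and let $F$ be any function with values in $[0,1]$. Fix $K>0$ and $0<\eta<1$, and take $N=\lceil8n^2\eta^{-2}\ln(4nwm^n/\eta)\rceil$. Then SGBS makes at most $nmw(w+1)N$ queries, always changes at most $K$ attributes, and achieves*
$$\mathbb EF(\hat X)\ \ge\ \mathbb E_gF-\varepsilon_K-\eta. \tag{5}$$
*The expectation is over $X$ and the sampled prefixes.*

The number of arithmetic operations is polynomial in $n,m,w$ and $1/\eta$, and does not depend on $p$. The budget depends on $p$ only logarithmically. So the guide need not be a good classifier overall: it is enough that the victim agrees with it on a rare set of inputs about which the guide is confident.

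Detectors need no separate treatment. Let $F$ indicate that the target label is returned and that no detector fires.

## 5 TIGHTNESS OF THE ATTACK BUDGET

Neither the factor $w$ nor the square on the logarithm is an artifact of the proof.

**Theorem 5.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $\Lambda\ge C_\eta$ and $w\ge C_\eta\ln\Lambda$, there exist*

- *a product distribution,*
- *a deterministic $w$-state indicator $g$ with $\ln(e/p)\le\Lambda$, and*
- *an indicator $F$ with $\mathbb E_gF\ge0.9$,*

*such that every attack with budget $w\Lambda^{2-\eta}$ has $\mathbb EF(\hat X)\le0.1$.*

On these instances, every coupling of $\mu$ and $\mu_g$ exceeds that budget with probability at least $0.8$. The exponents in (4) are therefore optimal in the same sense.

## 6 CONCLUSION

On independent discrete attributes, any classifier inherits the vulnerability of a small recurrent model that it agrees with. The budget is governed by the surrogate's memory and by the squared logarithm of its acceptance probability, and a polynomial-time beam search attains it. Three problems remain open: sampling the coupling of Theorem 2 efficiently, finding a good guide from queries alone, and determining the optimal dependence on $\epsilon$.

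## A THE MAIN LEMMA

Fix a deterministic $w$-state machine, run on independent attributes. A *value system* is a family of real numbers $\beta_t(h,z)$, indexed by $0\le t\le n$, states $h\in H_t$ and suffixes $z$ on positions $t+1,\dots,n$. It must satisfy, for all $t\ge1$ and all such $z$:

- **(V1)** $\beta_t(h,z)\le\mathbb E[\beta_{t-1}(h_{t-1},X_tz)\mid h_t=h]$ for all $h\in H_t$.
- **(V2)** $|\beta_{t-1}(h,az)-\beta_{t-1}(h,bz)|\le1$ for all $h\in H_{t-1}$ and $a,b\in\Sigma_t$.

We omit the empty suffix from $\beta_n$.

**Lemma 1.** *Let $\beta$ be a value system, let $\phi=\beta_0(h_0,\cdot)$, and let $0<\gamma\le1$. Put $\lambda=\frac1{400}\sqrt{\gamma/w}$ and $W=\frac1\gamma\ln\mathbb Ee^{\gamma\phi(X)}$. For every real $\theta$,*
$$\mathbb E(\beta_n(h_n)-\theta)_+\le\lambda^{-1}e^{\lambda(W-\theta)}. \tag{6}$$

The idea is to reveal the symbols from right to left and move the threshold $\theta$ along with the value. This costs nothing unless $\theta$ lies in one of $w$ short intervals. When it does, we perturb it at random instead. A potential on two independent copies of $\theta$ shows that its law cannot stay concentrated on so few intervals.

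*Proof.* Define
$$\omega(v)=(1-|v|)_+^2,\qquad k(y,y')=\exp\big(-\lambda(y+y')+\omega(\lambda(y-y'))\big).$$
For a finitely supported random variable $\theta$ with independent copy $\theta'$, let $\Phi(\theta)=\mathbb Ek(\theta,\theta')$. Then
$$\Phi(\theta)\ge(\mathbb Ee^{-\lambda\theta})^2,\qquad \Phi(\theta-c)=e^{2\lambda c}\Phi(\theta)\ \text{ for constant } c. \tag{7}$$

Let $W_t(z)=\frac1\gamma\ln\mathbb Ee^{\gamma\phi(X_{\le t}z)}$. We prove by induction on $t$ that, for every suffix $z$ and every finitely supported $\theta$ independent of $X$,
$$\mathbb E(\beta_t(h_t,z)-\theta)_+\le\frac1{e\lambda}\,e^{\lambda W_t(z)}\,\Phi(\theta)^{1/2}. \tag{8}$$
For $t=n$ and constant $\theta$ this gives (6), because $\Phi(\theta)^{1/2}=e^{1/2-\lambda\theta}$.

The case $t=0$ follows from $y_+\le e^{\lambda y}/(e\lambda)$ and (7). Now fix $t\ge1$, $z$ and $\theta$.

**Step 1: Bounded increments.** For $a\in\Sigma_t$, let
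$$V_a=\min\Big\{W_{t-1}(az),\ 1+\min_bW_{t-1}(bz)\Big\}.$$
By (V2), replacing $a$ by any $b$ and lowering the threshold by 1 cannot decrease the positive part. The induction hypothesis and (7) therefore give, for every finitely supported $\vartheta$ independent of $X$,
$$\mathbb E(\beta_{t-1}(h_{t-1},az)-\vartheta)_+\le\frac1{e\lambda}e^{\lambda V_a}\Phi(\vartheta)^{1/2}. \tag{9}$$

Put $\bar V=\mathbb EV_{X_t}$, $\Delta_a=V_a-\bar V$ and $\sigma^2=\mathbb E\Delta_{X_t}^2$. The $V_a$ lie in an interval of length 1, so $|\Delta_a|\le1$ and $\sigma^2\le1/4$. Since $e^y\ge1+y+y^2/3$ for $y\ge-1$,
$$\mathbb Ee^{\gamma\Delta_{X_t}}\ge1+\gamma^2\sigma^2/3\ge e^{\gamma^2\sigma^2/4}.$$
Together with $V_a\le W_{t-1}(az)$, this yields
$$\bar V+\gamma\sigma^2/4\le W_t(z). \tag{10}$$

**Step 2: Moving the threshold.** Let $U$ be the union, over $h\in H_{t-1}$, of the open intervals
$$\big(\min_a\beta_{t-1}(h,az),\ \max_a\beta_{t-1}(h,az)\big).$$
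By (V2), $U$ can be partitioned into at most $w$ pieces $J_j$ of diameter at most 1.

Let $\xi$ be a new independent variable, equal to $2$ and to $-2$ with probability $\sigma^2$ each, and to $0$ otherwise. Define
$$\theta_a=\begin{cases}\theta+\xi,&\theta\in U,\\ \theta+\Delta_a,&\theta\notin U.\end{cases}$$
We claim that
$$\mathbb E(\beta_t(h_t,z)-\theta)_+\le\mathbb E(\beta_{t-1}(h_{t-1},X_tz)-\theta)_+\le\mathbb E(\beta_{t-1}(h_{t-1},X_tz)-\theta_{X_t})_+.$$

The first inequality follows from (V1) and Jensen's inequality. For the second, condition on $\theta$ and on $h_{t-1}=h$, which are independent of $X_t$.

- If $\theta\in U$, apply Jensen's inequality to $\xi$.
- If $\theta\notin U$, the numbers $\beta_{t-1}(h,az)-\theta$ are all nonnegative or all nonpositive. The middle term then equals $(\mathbb E\beta_{t-1}(h,X_tz)-\theta)_+$. Jensen's inequality applies because $\mathbb E\Delta_{X_t}=0$.

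Now condition on $X_t=a$ and apply (9) to $\theta_a$. By (7) and the concavity of the square root,
$$\mathbb E(\beta_t(h_t,z)-\theta)_+\le\frac{e^{\lambda\bar V}}{e\lambda}\,Q^{1/2},\qquad Q=\sum_a\Pr[X_t=a]\,\Phi(\theta_a-\Delta_a). \tag{11}$$

**Step 3: Growth of the potential.** Take an independent copy $(\theta',\xi')$ of $(\theta,\xi)$, and set
$$s=(\xi-\Delta_{X_t})\mathbf 1_U(\theta),\qquad s'=(\xi'-\Delta_{X_t})\mathbf 1_U(\theta').$$
Then $Q=\mathbb Ek(\theta+s,\theta'+s')$.

Condition on $\theta$ and $\theta'$. Let $u=\theta-\theta'$ and $I=\mathbf 1_U(\theta)+\mathbf 1_U(\theta')$. Let $J$ be the indicator that $\theta$ and $\theta'$ lie in the same piece $J_j$. The steps $s,s'$ have mean zero and absolute value at most 3, and $\mathbb E(s^2+s'^2)=9\sigma^2I$.

Put $G=\ln k(\theta+s,\theta'+s')-\ln k(\theta,\theta')$. Since $\omega$ is 2-Lipschitz,
$$|G|\le3\lambda(|s|+|s'|)\le1,\qquad \mathbb EG^2\le162\,\lambda^2\sigma^2I.$$

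The function $\omega(v)+2|v|$ equals $1+v^2$ on $[-1,1]$ and $2|v|$ elsewhere, so its derivative is 2-Lipschitz. Hence
$$\mathbb EG\le\lambda^2\,\mathbb E(s-s')^2-2\lambda\big(\mathbb E|u+s-s'|-|u|\big).$$
The first term is at most $18\lambda^2\sigma^2I$. The bracket is nonnegative by Jensen's inequality. If $J=1$, then $s-s'=\xi-\xi'$ and $|u|\le1$, so the bracket is at least
$$\mathbb E|u+\xi|-|u|=\sigma^2(4-2|u|)\ge2\sigma^2.$$
Using $e^G\le1+G+G^2$, we obtain
$$\mathbb Ee^G\le1+180\,\lambda^2\sigma^2I-4\lambda\sigma^2J.$$

Multiply by $k(\theta,\theta')$, which lies between $e^{-\lambda(\theta+\theta')}$ and $e^{1-\lambda(\theta+\theta')}$, and average over $\theta,\theta'$. Write
$$M=\mathbb Ee^{-\lambda\theta},\qquad M_j=\mathbb E[e^{-\lambda\theta}\mathbf 1_{J_j}(\theta)],\qquad M_U=\sum_jM_j.$$
Since $360e<1000$ and $\sum_jM_j^2\ge M_U^2/w$,
$$Q-\Phi(\theta)\le\sigma^2\Big(1000\,\lambda^2MM_U-\frac{4\lambda}wM_U^2\Big)\le62500\,\lambda^3w\,\sigma^2M^2.$$
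The last step maximizes the quadratic in $M_U$.

Finally, $\lambda^2w=\gamma/160000$ and $M^2\le\Phi(\theta)$, so $Q\le e^{\lambda\gamma\sigma^2/2}\Phi(\theta)$. Substituting into (11) and using (10) proves (8). ∎

## B CONSEQUENCES OF THE MAIN LEMMA

**Proof of Theorem 1.** For $\gamma>1$, inequality (2) follows from Remark 1. Let $\gamma\le1$, and first let $g$ be the output of a single machine. Put
$$\beta_t(h,z)=\mathbb E[\phi(X_{\le t}z)\mid h_t=h].$$
Since $X_t$ is independent of $X_{<t}$,
$$\beta_{t-1}(h_{t-1},X_tz)=\mathbb E[\phi(X_{\le t}z)\mid h_{t-1},X_t].$$
The state $h_t$ is a function of $(h_{t-1},X_t)$, so (V1) holds with equality. The Lipschitz condition gives (V2). By Lemma 1,
$$\mathbb E[g\,(\phi-\theta)]=\mathbb E[g\,(\beta_n(h_n)-\theta)]\le\lambda^{-1}e^{\lambda(W-\theta)}. \tag{12}$$
The left side is linear in $g$, so its bound also holds for mixtures. Choose $\theta=W+\lambda^{-1}\ln(1/p)$ and divide by $p$. This gives $\mathbb E_g\phi\le W+L/\lambda$, which is (2).

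Let $v=\min\{K^2,n\}$. Hoeffding's lemma and its bounded-differences form [15] give $W\le\mathbb E\phi+\gamma v/8$. With $\gamma=100(wL^2/v^2)^{1/3}$,
$$\gamma v/8+400L\sqrt{w/\gamma}=52.5\,(wL^2v)^{1/3}. \tag{13}$$
Applying this to $\phi$ and to $-\phi$ proves (3). ∎

**Proof of Theorem 2.** Apply Kantorovich–Rubinstein duality to the metric $\min\{d,K\}$. The least value of $\mathbb E\min\{d(X,Y),K\}$ over couplings equals the largest value of $\mathbb E_g\phi-\mathbb E\phi$ over functions $\phi$ that are 1-Lipschitz for this metric.

Such functions satisfy the hypotheses of (3), so this value is at most $K\varepsilon_K$. Markov's inequality gives (4). Taking $K=n$ gives the second claim. ∎

**Proof of Theorem 4.** The query bound follows from $|C_t|\le m(w+1)$. Since $x\in C_0$,
$$0\le KF(x)\le KF(\hat x)-d(x,\hat x)\le K. \tag{14}$$
In particular $d(x,\hat x)\le K$. Inequality (5) is trivial if $\varepsilon_K\ge1$, so assume $\varepsilon_K<1$.

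Put $\kappa=\eta/(4n)$. There are at most $nwm^n$ triples $(t,h,z)$ with $t<n$. By Hoeffding's inequality and a union bound, $|\tilde F_t(h,z)-F_t(h,z)|\le\kappa$ holds for all of them with probability at least $1-\eta/2$. Fix samples with this property.

For the analysis, set $\tilde F_n=F_n$ and $C_n=B_n$. The beam $B_t$ depends only on $x_{>t}$, so $C_t$ depends only on $x_{>t+1}$. We may therefore define
$$\beta_t(h,x_{>t})=\max_{z\in C_t}\big\{K\tilde F_t(h,z)-d(z,x_{>t})\big\}+2\kappa K(n-t).$$

Changing $x_{t+1}$ leaves $C_t$ unchanged and alters each distance by at most 1. This is (V2).

For (V1), fix $h\in H_t$ and $x_{>t}$, and let $z^*\in B_t$ be the selected maximizer. For every value of $X_t$, the suffix $X_tz^*$ belongs to $C_{t-1}$, and its distance from $X_tx_{>t}$ is $d(z^*,x_{>t})$. As in the proof of Theorem 1,
$$\mathbb E[F_{t-1}(h_{t-1},X_tz^*)\mid h_t=h]=F_t(h,z^*).$$
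The two estimation errors cost at most $2\kappa K$, which the last term of $\beta_{t-1}$ repays. This proves (V1).

For this value system,
$$\beta_n(h_n)=K\,\mathbb E[F\mid h_n],\qquad \phi(x)=KF(\hat x)-d(x,\hat x)+\eta K/2.$$
By (14), $\phi$ takes values in an interval of length $K$. Take $\gamma=100(wL^2/K^4)^{1/3}$, which is at most 1 because $\varepsilon_K<1$. Lemma 1, with the choice of $\theta$ made after (12), gives $K\,\mathbb E_gF\le W+L/\lambda$. By Hoeffding's lemma and (13) with $v=K^2$,
$$K\,\mathbb E_gF\le\mathbb E\phi+K\varepsilon_K\le K\big(\mathbb EF(\hat X)+\eta/2+\varepsilon_K\big).$$
The excluded samples cost at most another $\eta/2$. ∎

**Proof of Proposition 1.** Part 1 holds by definition. For part 2, fixing the smoothing randomness and the mixture component leaves a $w$-state machine.

For part 3 we use the construction of [14]. For $y\in(0,1)$, let
$$I_y=\{s\ge0:e^{-s^2/2}>y\}\cup\{s<0:e^{-s^2/2}\ge1-y\}.$$
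This is a half-open interval of length at least $\sqrt{2\ln2}>1$, and $\int_0^1\mathbf 1_{I_y}(s)\,dy=e^{-s^2/2}$. So the standard Gaussian law is a mixture of the uniform laws on the $I_y$.

For each unit and each time, independently draw $y$ from the mixing law. Also draw a lattice of spacing $\nu|I_y|$ with a uniformly random offset. Map a noiseless value $u$ to the unique lattice point in $u+\nu I_y$. For each $u$, the result has the law of $u+\nu\zeta$, with $\zeta$ standard Gaussian.

Once all these choices are fixed, the network is deterministic. Since $u\in[-1,1]$, each unit takes at most $2+2/\nu$ values at each time. ∎

**Proof of Corollary 1.** Replacing $F$ by $1-F$ and $\vartheta$ by $1-\vartheta$ if necessary, assume $\mathbb EF\ge\vartheta$. We may also assume that $B_-$ is nonempty.

Let $\psi=(1-d(\cdot,B_-)/K)_+$. Wherever $\psi>0$ we have $F\le\mathbb EF-\delta$. Hence
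$$-\mathrm{Cov}(F,\psi)\ge\delta\,\mathbb E\psi\ge\delta\,\mu(B_-).$$
The score $g=(1+F)/2$ has memory $w$ and mean $p\in[1/2,1]$, so $L\le2$. Applying (3) to $K\psi$ gives
$$|\mathrm{Cov}(F,\psi)|=2p\,|\mathbb E_g\psi-\mathbb E\psi|\le106\,(4w/K)^{1/3}\le170\,(w/K)^{1/3}.\qquad∎$$

## C HIDDEN MARKOV DATA

**Proof of Theorem 3.** We condition on a sparse set of hidden states. This splits the input into independent blocks and reveals little about $g$.

Discard hidden states of probability zero, so that all transition probabilities are positive. Put
$$\rho=1-\alpha^2,\qquad \ell=\lceil64/(\alpha^2p\epsilon^2)\rceil.$$
For each residue $j$ modulo $\ell$, let $G_j=(S_t)_{t\equiv j}$. Let $\Pi_j$ be conditional expectation given $G_j$, acting on the mean-zero functions in $L^2$ of the joint law of $(S,X)$.

**Step 1: Distinct residues are nearly orthogonal.** Conditioned on a later state, the chain has forward kernels
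$$Q(a,c)=\frac{P(a,c)\,q(c)}{\sum_{c'}P(a,c')\,q(c')}$$
for some $q\ge0$. These satisfy $Q(a,c)\ge\alpha^2Q(a',c)$.

Conditioned on an earlier state, it has backward kernels
$$\frac{q(a)\,P(a,c)}{\sum_{a'}q(a')\,P(a',c)}\ge\alpha\,q(a),$$
where $q$ is now a probability vector. Both bounds also hold without conditioning. In either direction, each step thus contracts total variation by a factor of at most $\rho$.

Let $j\ne k$ have cyclic distance $r$. Given $G_j$, the coordinates of $G_k$ are independent. Changing one coordinate of $G_j$ changes the laws of at most two of them, each by at most $\rho^r$ in total variation. So $\Pi_j$ multiplies the Hamming–Lipschitz constant of a function of $G_k$ by at most $2\rho^r$. The same holds with $j$ and $k$ exchanged.

An eigenfunction of $\Pi_k\Pi_j\Pi_k$ with positive eigenvalue is a nonconstant function of $G_k$. Comparing Lipschitz constants bounds the eigenvalue by $4\rho^{2r}$. Hence $\|\Pi_j\Pi_k\|\le2\rho^r$.

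**Step 2: Some residue reveals little.** Let $f=g(X)-p$, $u_j=\Pi_jf$ and $A=\sum_j\|u_j\|^2$. The rows of the symmetric matrix $(\|\Pi_j\Pi_k\|)$ sum to at most $1+4\rho/(1-\rho)\le4/\alpha^2$. Therefore
$$A=\Big\langle f,\sum_ju_j\Big\rangle\le\|f\|\sqrt{4A/\alpha^2}.$$
Since $\|f\|^2\le p$, we get $A\le4p/\alpha^2$. For some $j$, the variable $p'=\mathbb E[g(X)\mid G_j]$ thus has variance at most $p^2\epsilon^2/16$.

**Step 3: The coupling.** Reweight the joint law of $(S,X)$ by $g(X)/p$. This changes the law of $G_j$ by $\mathbb E|p'-p|/(2p)\le\epsilon/8$ in total variation. Also $\Pr[p'<p/2]\le\epsilon/4$ by Chebyshev's inequality. Couple the two copies of $G_j$ maximally.

Suppose they agree on a value with $p'\ge p/2$. Given this value, the original $X$ consists of independent blocks of at most $\ell$ attributes. Viewed as a function of the blocks, $g$ still has memory $w$. Theorem 2 couples the two conditional laws so that, except with probability $\epsilon/2$, fewer than $(106/\epsilon)^3w\ln^2(2e/p)$ blocks differ.

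In all other cases, couple the conditional laws arbitrarily. The total failure probability is below $\epsilon$, and multiplying the number of blocks by $\ell$ gives the stated budget. ∎

## D THE LOWER BOUND

We use the following result of Braverman, Garg and Zamir [10]. For each $c\in(0,1/3)$ and all large $N$, there is a deterministic machine on $N$ bits with $O_c(\log N)$ states whose acceptance probability $a(q)$ on independent Bernoulli$(q)$ bits satisfies
$$a(\tfrac12-N^{-c})\le\tfrac13,\qquad a(\tfrac12+N^{-c})\ge\tfrac23.$$

**Proof of Theorem 5.** Choose $c<1/3$ with $c/(1-2c)>1-\eta/2$. Put
$$R=\lfloor\Lambda/2\rfloor,\qquad N=\big\lfloor(2^{-18}R)^{1/(1-2c)}\big\rfloor.$$
Apply the mean value theorem on a subinterval of $[\frac12-N^{-c},\frac12+N^{-c}]$ on which $a$ passes from $1/3$ to $2/3$ without leaving that range. For large $\Lambda$ this gives $q\in[1/4,3/4]$ with
$$a(q)\in[1/3,2/3],\qquad a'(q)\ge N^c/6.$$

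**Cells.** Let $r\ge1$ be an integer, fixed below. A cell consists of $r^2$ uniform signs followed by one auxiliary attribute. Let $S$ be the sum of the signs. A counter with $2r+1$ states follows the partial sums $S_i$ until the time $\tau$ at which they reach $\pm r$ or the signs end.

The cell then outputs a bit $O$ that equals 1 with probability $q+S_\tau/(4r)$. The auxiliary attribute supplies this randomness, as a table with one independent bit for each counter value.

By optional stopping, $\mathbb EO=q$ and
$$\mathbb E[OS]=\frac{\mathbb ES_\tau^2}{4r}=\frac{\mathbb E\tau}{4r}.$$
If $\pm r$ is reached with probability $y$, then $\mathbb ES_\tau^2\ge r^2y$ and $\mathbb E\tau\ge r^2(1-y)$. Hence $\mathbb E[OS]\ge r/8$.

**Groups.** A group consists of $N$ cells, whose outputs are fed to the machine of [10]. Let $Z$ be the sum of all signs in the group, so that $\mathbb EZ^2=Nr^2$. We have
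$$\mathbb E[S\mid O]=\mathbb E[OS]\,\frac{O-q}{q(1-q)},\qquad a'(q)=\mathbb E\Big[\mathbf 1_{\rm accept}\sum_{i=1}^N\frac{O_i-q}{q(1-q)}\Big].$$
It follows that
$$\mathbb E[Z\mid\text{accept}]=\mathbb E[OS]\,\frac{a'(q)}{a(q)}\ge\frac{rN^c}{32},\qquad \mathrm{Var}(Z\mid\text{accept})\le3Nr^2.$$

**Guide and victim.** The input consists of $R$ groups, and $g$ accepts when all of them accept. Then $p\ge3^{-R}$, so $\ln(e/p)\le\Lambda$. The guide has $O_c(r\log N)$ states. If $C_\eta$ is large, we can therefore choose $r=\Theta_c(w/\log N)$, with $r\ge1$, so that it has at most $w$ states.

Let $T$ be the sum of all signs, put $M=RrN^c/32$, and let $F=\mathbf 1\{T>M/2\}$. The groups remain independent under $\mu_g$. Since $R\ge2^{18}N^{1-2c}$, Chebyshev's inequality gives
$$\mu_g(T\le M/2)\le\frac{12RNr^2}{M^2}<0.1,\qquad \mu(T>M/4)\le\frac{16RNr^2}{M^2}<0.1.$$

Thus $\mathbb E_gF\ge0.9$. An edit changes $T$ by at most 2, so every attack with budget $M/8$ has $\mathbb EF(\hat X)\le0.1$. Finally,
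$$M/8=\Omega_c\big(w\,\Lambda^{1+c/(1-2c)}/\log\Lambda\big),$$
which is at least $w\Lambda^{2-\eta}$ for large $\Lambda$. ∎
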